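# Ramanujan Expansion and Spectral Clustering from Pairwise Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse zero-one matrices whose columns are independent, while the entries within a column may be dependent. Dasgupta, Hopcroft, Kannan and Mitra analyzed spectral clustering under this assumption at the cost of logarithmic factors, and asked whether their norm bound could be improved to give strong expansion.

We show that control of *pairs* of entries suffices for the sharp bounds known under full independence. If each of $n$ vertices chooses $d$ pairwise independent neighbors, with $\log n\ll d\le n^{o(1)}$, the second singular value is at most $(2+o(1))\sqrt d$. A degree-weighted form of this bound holds down to $d=2$. For planted partitions of bounded degree, a spectral algorithm succeeds down to the Kesten–Stigum threshold, whatever the joint law of three or more entries of a column. Both results come from one matrix inequality, which we prove with a positive definite matrix process in place of the trace method.

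## 1 Introduction

A customer buys a few of $n$ products, a short document uses a few of $n$ terms, and a vertex links to a few of $n$ others. Recording $m$ such objects as columns gives a sparse $n\times m$ matrix $A$. Different objects can often be treated as independent, but the choices made by a single object seldom can. Dasgupta, Hopcroft, Kannan and Mitra [8] called this setting *limited independence* and showed that spectral clustering survives it. They also noted that the logarithms in their norm bound stand in the way of strong expansion. We take up their question in its sharp form:

> How much independence within a column does a sparse random matrix need in order to expand, and to reveal planted structure, as well as a fully random one?

For fully random graphs the answers are precise. Random regular graphs are nearly Ramanujan [10]. Spectral methods detect planted partitions of bounded degree down to the Kesten–Stigum threshold, in graphs [4] and in hypergraphs [19]. A logarithmic loss makes a bound useless at bounded degree, and even a constant loss moves the threshold.

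Those proofs count long closed walks. A walk that revisits a column involves several of its entries, so the counts use their joint law. We show that this law does not matter. If no pair of features is much likelier than average to occur together, the pair probabilities alone give the sharp bound.

Our proof builds an approximate inverse of the relevant matrix one column at a time. The inverse stays positive definite provided a few columns are set aside. Its Frobenius norm obeys a Riccati inequality whose leading term involves only pairs, and the solution stays finite exactly up to the Kesten–Stigum threshold. A combinatorial argument then restores the columns that were set aside.

## 2 Model and Result

Let $N_1,\dots,N_m$ be independent random subsets of $[n]$, not necessarily identically distributed. Column $A_j$ is the indicator of $N_j$, and $d_j=|N_j|$. Let $D$ be the diagonal matrix of the row sums $D_i$ of $A$.

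**Conditions.** For some $K\ge2$:

1. $n/K\le m\le Kn$ and $2\le d_j\le d\le K$.
2. $\Pr(a,b\in N_j)\le K/n^2$ for all $j$ and all $a\ne b$.

These imply $\Pr(a\in N_j)\le K/n$. Nothing else is assumed about a column.

Let $W_j=A_jA_j^T-\operatorname{diag}(A_j)$, the adjacency matrix of the clique on $N_j$. The *pair matrix* is $P=\sum_j\mathbf E W_j$, and $\mu$ is its largest row sum. For $z>1$ put
$$V_j=W_j(zI+W_j)^{-1},\qquad H=I-\sum_jV_j.$$
For $d=2$, the matrix $H$ is a multiple of the Bethe Hessian of [17]. On $N_j$, the eigenvalues of $W_j$ are $d_j-1$ and $-1$. It follows that
$$(z-1)\,v^THv=v^T\Delta v-\sum_jq_j(v),\tag{1}$$
where
$$\Delta=D+(z-1)I,\qquad q_j(v)=\frac{z\,(A_j\cdot v)^2}{z+d_j-1}.$$

Throughout, $\varepsilon\in(0,1)$ is fixed, $n$ is sufficiently large, and
$$z\ge\max\{(1+\varepsilon)\sqrt\mu,\ d-1,\ 1+\varepsilon\}.\tag{2}$$

### 2.1 Result

**Theorem 1.** *There are absolute constants $\tau,C>0$ such that, if $K\le n^\tau$, then with probability at least $1-n^{-\tau}$,*
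$$H+\frac Pz\ \succeq\ -C\,\frac{\log K}{\log n}\Big(I+\frac D{z-1}\Big).$$

Call a random $d$-set *pairwise independent* if it contains every pair with the same probability. An example is a uniformly random $d$-term arithmetic progression with nonzero difference modulo a prime $n$.

**Corollary 2 (expansion).** *Let the $N_j$ be pairwise independent $d$-sets, with $d\ge2$ and $m\ge n$. Put $c=md/n$ and $z_0=\sqrt{c(d-1)}$, and suppose $c=n^{o(1)}$. With probability $1-o(1)$, all $v\perp\mathbf 1$ satisfy*
$$\|A^Tv\|^2\le(1+o(1))\Big(1+\frac{d-1}{z_0}\Big)\sum_i(D_i+z_0-1)\,v_i^2.$$
*If also $c/\log n\to\infty$, then*
$$\|A-\mathbf EA\|\le(1+o(1))\big(\sqrt c+\sqrt{d-1}\big).$$

The last expression is asymptotically the Ramanujan value for biregular graphs [9].

**Theorem 3 (clustering).** *For fixed $K$ there is $\theta=\theta(K,\varepsilon)>0$ with the following property. Suppose the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $P$ satisfy $\lambda_k\ge(1+\varepsilon)z$ and $\lambda_{k+1}\le z$. Let $U$ be the span of the top $k$ eigenvectors of $P$. Then, with probability $1-o(1)$:*

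1. *$H$ has $k$ eigenvalues at most $-\theta$, and all its other eigenvalues are at least $-o(1)$.*
2. *Every unit vector in the span of the corresponding $k$ eigenvectors has a projection of length at least $\theta$ onto $U$.*

**Relation to previous work.** The norm bound of [8] rests on Rudelson's inequality [16]. In the setting of Corollary 2, even the later matrix Chernoff bound [22] gives only $O(\sqrt c+\sqrt{d\log n})$.

The logarithm-free results of [6, 11, 18, 21] allow dependent coordinates, but assume moment or concentration conditions that sparse columns violate in coordinate directions. The universality bounds of [5] require each summand to be small compared with the whole matrix. Here, when $m=n$, one column already has the order of the full norm.

Near-Ramanujan graphs can be drawn from small sample spaces [14], using an order of independence that grows with $n$. Arithmetic progressions are known to match fully random choices for certain hashing thresholds [13].

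Under full independence, Stephan and Zhu [20] analyzed the Bethe Hessian of the block model at $z=\sqrt\mu$. They proved that it counts communities when the mean degree is at least 2, and that its eigenvectors give weak recovery when the mean degree is large. See also [12]. Theorem 3 takes $z$ slightly larger and needs neither a large degree nor a low-rank $P$.

**Example.** Condition 2 cannot be replaced by the variance bound used in [8]. Let $m=n$ and $d=n^{o(1)}$, and partition $[n]$ into cells of size $d$. Let each column be a random cell with probability $1/d$, and a uniform $d$-set otherwise. The variance is $O(d/n)$ in every direction. Yet some cell is drawn $\Omega(\log n/\log\log n)$ times, so
$$\|A-\mathbf EA\|^2=\Omega(d\log n/\log\log n).$$
Random lines of an affine plane are pairwise independent, have $d=\sqrt n$, and repeat just as often. Thus Corollary 2 also needs some upper bound on the degree.

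## 3 Algorithm

We spell out Theorem 3 for two planted groups. Let $\sigma\in\{\pm1\}^n$ have sum zero, let $K$ be fixed, and suppose
$$P_{ab}=(\mu_0+\lambda\sigma_a\sigma_b)/n\qquad(a\ne b)$$
for constants $\mu_0\ge\lambda>0$. If $\lambda>\max\{\sqrt{\mu_0},d-1\}$, choose $z$ strictly between these two numbers. Theorem 3 then applies for some $\varepsilon$, with $k=2$ and $U=\operatorname{span}(\mathbf 1,\sigma)$.

**Algorithm 1** Cluster$(A,z,\theta)$

1. Compute the span of the two lowest eigenvectors of $H$.
2. Choose a unit vector $v\perp\mathbf 1$ in this span.
3. Let $x_i$ be $\theta\sqrt n\,v_i/2$, clipped to $[-1,1]$.
4. Independently label each $i$ by $+1$ with probability $(1+x_i)/2$, and by $-1$ otherwise.

Theorem 3 gives $|v\cdot\sigma|\ge\theta\sqrt n$. Clipping changes a number $u$ by at most $u^2/4$, so $|x\cdot\sigma|\ge\theta^2n/4$. Up to a global sign, at least a fraction $1/2+\theta^2/8-o(1)$ of the labels is therefore correct.

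When $d=2$, or when $m\ge n$ and every column has size $d$, the hypothesis on $\lambda$ reduces to the Kesten–Stigum condition $\lambda^2>\mu_0$. For graphs with independent edges, no algorithm beats guessing below this threshold [15].

## 4 Proofs of the Main Results

Two lemmas carry the argument. The first controls vectors that avoid a small exceptional set. The second controls every small family of columns. We glue the two bounds with a slowly varying cutoff.

**Lemma 4.** *Let $K\le n^\tau$. With probability at least $1-n^{-0.003}$, we have $\max_iD_i\le K^2\log n$ and there exist*

- *a matrix $G\succ0$,*
- *a set $\mathcal A$ of columns,*
- *a symmetric matrix $\hat P$ with entries in $[0,K^2/n]$, and*
- *a set $S_0$ of at most $n^{0.99}$ rows,*

*such that:*

*(a) $\big\|G^{-1}-\big(I-\sum_{j\in\mathcal A}V_j+\hat P/z\big)\big\|\le n^{-0.02}$.*

*(b) $|v^T(G^{-1}-H-P/z)v|\le2n^{-0.01}\|v\|^2$ whenever $v$ vanishes on $S_0$.*

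*If $K$ is fixed and $\Phi$ is a deterministic set of boundedly many unit vectors, then with probability $1-o(1)$ we may also require:*

*(c) $\|G\varphi\|^2\le C_0$ and $\varphi^TG\varphi=1+o(1)$ for all $\varphi\in\Phi$, where $C_0$ depends only on $K$ and $\varepsilon$.*

*Proof.* See Section 5. □

Put $h=\lfloor10^{-5}\log n/\log K\rfloor$. We take $\tau\le10^{-6}$, so $h\ge10$.

**Lemma 5.** *With probability at least $1-n^{-1/2}$, every family $\mathcal F$ of at most $n^{0.995}$ columns and every $v$ satisfy*
$$\sum_{j\in\mathcal F}q_j(v)\le(1+6/h)\,v^T\Delta v.$$

*Proof.* See the appendix. □

*Proof of Theorem 1.* The distance between two rows is the least number of columns in a chain joining them. Let $r$ be the largest integer with $(K^3\log n)^{r+1}\le n^{0.005}$, and let $S$ consist of the rows within distance $r$ of $S_0$. Both $|S|$ and the number of columns meeting $S$ are at most $n^{0.995}$. Also
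$$h^{-1}+r^{-2}=O(\log K/\log n).$$

We use IMS localization [7]. Put $\alpha_i=\frac{\pi}{2r}\min\{\operatorname{dist}(i,S_0),r\}$ and
$$v_i'=v_i\cos\alpha_i,\qquad v_i''=v_i\sin\alpha_i.$$
Then $v''$ vanishes on $S_0$, while $v'$ and $v-v''$ are supported on $S$. Diagonal quadratic forms split exactly between $v'$ and $v''$. For each column,
$$q_j(v)-q_j(v')-q_j(v'')=\frac z{z+d_j-1}\sum_{a,b\in N_j}v_av_b\big(1-\cos(\alpha_a-\alpha_b)\big).$$
This is zero unless $N_j$ meets $S$. Its absolute value is at most $2r^{-2}q_j(|v|)$, with $|v|$ taken entrywise. Lemma 5 gives
$$\sum_j|q_j(v)-q_j(v')-q_j(v'')|\le4r^{-2}\,v^T\Delta v.\tag{3}$$

If $M$ has entries bounded by $K^2/n$ and $x$ is supported on $S$, then
$$\|Mx\|\le K^2\sqrt{|S|/n}\,\|x\|\le n^{-0.002}\|x\|.\tag{4}$$
This applies to both $P$ and $\hat P$.

By (1) and Lemma 5, $(z-1)v'^THv'\ge-(6/h)v^T\Delta v$. Combining this with (3), (4) and Lemma 4(b), and using $\Delta\succeq(z-1)I$, we obtain
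$$v^T(H+P/z)v\ \ge\ v''^TG^{-1}v''-C\,\frac{\log K}{\log n}\,\frac{v^T\Delta v}{z-1}.\tag{5}$$
Since $G\succ0$, the theorem follows. □

*Proof of Corollary 2.* The conditions hold with $K=c^2$, and $\mu=c(d-1)$. The matrix $P$ is a positive multiple of $\mathbf 1\mathbf 1^T-I$, so $v^TPv\le0$ for $v\perp\mathbf 1$. Apply Theorem 1 and (1) with $z=(1+\varepsilon)z_0$, and let $\varepsilon\to0$ slowly. This gives the first claim.

If $c/\log n\to\infty$, Chernoff's bound gives $\max_iD_i=(1+o(1))c$. Moreover, $A-\mathbf EA$ is obtained by projecting the columns of $A$ onto $\mathbf 1^\perp$. The second claim now follows from
$$\big(1+(d-1)/z_0\big)(c+z_0)=\big(\sqrt c+\sqrt{d-1}\big)^2.\qquad\square$$

*Proof of Theorem 3.* We have $\|P\|_F\le K^2$, so $k\le K^4$. Since $\Pr(D_i\ge x)\le(eK^2/x)^x$, we may assume $\max_iD_i=o(\log n)$. The errors in (3) and (5) are then $o(\|v\|^2)$.

Fix $\beta\in(0,1)$. Let $\Pi$ project onto the span of the eigenvectors of $P$ with $|\lambda_i|>\beta$. This space has dimension at most $K^4/\beta^2$. Each of its unit vectors has the form $Px$ with $\|x\|\le1/\beta$, so its entries are at most $K^2/(\beta\sqrt n)$ in absolute value. Hence $\|\Pi(v-v'')\|=o(\|v\|)$.

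Apply Lemma 4(c) to an orthonormal eigenbasis of this space and its normalized pairwise sums. Polarization gives $\Pi G\Pi=\Pi+o(1)$.

By Cauchy–Schwarz, $(x\cdot u)^2\le(x^TG^{-1}x)(u^TGu)$. Taking $u=\Pi x$ shows that $G^{-1}\succeq(1-o(1))\Pi$. Inequality (5) therefore yields
$$H\succeq\Pi-P/z-o(1)I\succeq-K^2\,\Pi_U-(\beta+o(1))I,\tag{6}$$
where $\Pi_U$ projects onto $U$ and the second step uses $\lambda_{k+1}\le z$. As $\beta$ is arbitrary, all but $k$ eigenvalues of $H$ are at least $-o(1)$.

To find the negative directions, take a unit vector $u\in U$ and put $v=Gu$. Then
$$\|v\|^2\le kC_0,\qquad v^TG^{-1}v=1+o(1),\qquad\Pi v''=u+o(1).$$
By Lemma 4(a), (3) and (4),
$$v^TG^{-1}v=v'^TG^{-1}v'+v''^TG^{-1}v''+o(1).$$
The first term on the right is nonnegative. Lemma 4(b) then gives $v''^T(H+P/z)v''\le1+o(1)$. On the other hand, $v''^TPv''\ge\lambda_k-\beta kC_0-o(1)$.

Put $\theta_0=\varepsilon/(2kC_0)$ and take $\beta\le\theta_0/4$. We obtain
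$$v''^THv''\le-\varepsilon/2\le-\theta_0\|v''\|^2.$$
The map $u\mapsto v''$ is linear, and this inequality shows that it is injective. So $H$ has $k$ eigenvalues at most $-\theta_0$. By (6), every unit vector $x$ in the span of their eigenvectors has $\|\Pi_Ux\|^2\ge\theta_0/(2K^2)$. □

## 5 A Concentration Result

This section proves Lemma 4. Adding one summand at a time while paying for a small shift is the barrier method of [3], used for random matrices in [6, 18]. Arranging for a resolvent to evolve as a martingale is the idea of random characteristics [23]. Here the update is driven by $W_j$, whose diagonal is zero. As a result the diagonal of the process barely moves, and the leading growth term depends only on pair probabilities.

Write $a\lesssim b$, or $a=\tilde O(b)$, if $a\le C_\varepsilon(K\log n)^{C}b$ with $C$ absolute. Choose $\tau$ so that the finitely many such factors below are at most $n^{0.001}$. The degree bound in Lemma 4 follows from $\Pr(D_i\ge x)\le(eK^2/x)^x$. Set
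$$\delta=n^{-1/40},\qquad\eta=n^{-1/20},\qquad L=n^{1/20},\qquad\gamma=n^{1/4}.$$
Let $G_N$ denote the principal submatrix of $G$ on $N$. Let $\mathbf E_t$ denote expectation given everything revealed before step $t$.

**Algorithm 2** (used only in the proof)

Start with $G_0=I$. For $t=1,\dots,m-\lceil n^{0.9}\rceil$, write $G=G_{t-1}$ and $g_a=(G^2)_{aa}$, and do the following.

1. Pick an unused index $j$ uniformly and reveal $N=N_j$.
2. *Accept* $j$ if $\|G_N-I\|\le\delta$ and $g_a\le L$ for every $a\in N$.
3. Put $X=W_j/z$ if $j$ is accepted, and $X=0$ otherwise.
4. Put $B=\mathbf E_tX+(\eta/m)I$ and $T=X-B$. Set $G_t=G+GTG$.

Let $\mathcal A$ be the accepted set, $P_t=\mathbf E_tW_j$, and $\hat P=z\sum_t\mathbf E_tX$. The entries of $\hat P$ lie in $[0,K^2/n]$. For any matrix $M$ known before step $t$, Condition 2 and Cauchy–Schwarz give
$$\mathbf E_t\sum_{a\ne b\in N}M_{ab}^2\lesssim\frac{\|M\|_F^2}{n^2},\qquad
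\mathbf E_t(\operatorname{tr}MX)^2\lesssim\frac{\|M\|_F^2}{n^2}.\tag{7}$$

**Halting rule.** Put $\kappa=1/(1+\varepsilon)$. For each row $i$, define a probability vector by
$$w^{(i)}_a=\frac{P_{ia}}{\kappa z^2}+\frac{s_i}n,$$
with $s_i$ chosen to make the sum 1. By (2), $s_i\ge1-\kappa$. Also $w^{(i)}_a\lesssim1/n$. Let
$$Y_i(t)=\sum_aw^{(i)}_a(G_t^2)_{aa},\qquad y(x)=\Big(\frac{1+\kappa}2-\kappa x\Big)^{-1}.$$
Then $y(0)>1$, $y'=\kappa y^2$, and $y$ is bounded on $[0,1]$.

We halt before step $t$ if an entry of $P_t-P/m$ exceeds $n^{-2.4}$ in absolute value, or if $Y_i(t-1)>y((t-1)/m)$ for some $i$. At every step that is executed,
$$\operatorname{tr}G^2\le C_\varepsilon n,\qquad\|G\|\lesssim\sqrt n,\qquad\|B\|\lesssim1/n.\tag{8}$$
Since $W_j\succeq-\operatorname{diag}(A_j)$, we have
$$G^{1/2}TG^{1/2}\succeq-\big((1+\delta)/z+o(1)\big)I\succ-I.$$
By induction, every $G_t$ is positive definite.

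We will use the following criterion twice. Suppose a process starts at $Y(0)=1$ and has increments $Z-b$, with $b$ predictable and $\gamma|Z|\le1$. Suppose that, until halting,
$$\mathbf E_tZ+\gamma\mathbf E_tZ^2-b\le f(t/m)-f((t-1)/m)+n^{-0.1}/m,\tag{9}$$
where $f$ is fixed and $f(0)>1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the stopped process
$$\exp\big(\gamma\,[Y(t)-f(t/m)-n^{-0.1}t/m]\big)$$
is a supermartingale. The probability that $Y(t)$ ever exceeds $f(t/m)$ is thus $e^{-\Omega(\gamma)}$.

**Lemma 6.** *The process halts early with probability at most $1/n$.*

*Proof.* The matrix $P_t$ averages $\mathbf EW_j$ over a uniformly random set of at least $n^{0.9}$ indices. Hoeffding's inequality for sampling without replacement makes the first halting condition superpolynomially unlikely.

For the second, fix $i$. Write $w=\operatorname{diag}(w^{(i)})$, $y=y((t-1)/m)$ and $\Gamma=\operatorname{tr}G^3/n$. By (8),
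$$\Gamma\lesssim\sqrt n,\qquad\|G^2\|_F^2\le\|G\|\,n\Gamma\lesssim n^{3/2}\Gamma.$$
The increment of $Y_i=\operatorname{tr}(wG^2)$ is $\xi+\zeta-b$, where
$$\xi=2\operatorname{tr}\big(GwG^2(X-\mathbf E_tX)\big),\qquad
\zeta=\|GTGw^{1/2}\|_F^2,\qquad
b=\frac{2\eta}m\operatorname{tr}(wG^3).$$
Since $w\succeq(1-\kappa)I/n$, we have $b\gtrsim n^{-21/20}\Gamma$. This term will absorb every error involving $\Gamma$.

*The term $\xi$.* It has conditional mean zero. On an accepted column, the entries of $GwG^2$ are $\tilde O(Ln^{-1/2})$, so $|\xi|\lesssim Ln^{-1/2}$. Also
$$\|GwG^2\|_F^2\le\|G\|^2\|w\|^2\|G^2\|_F^2\lesssim n^{1/2}\Gamma.$$
By (7), $\mathbf E_t\xi^2\lesssim n^{-3/2}\Gamma$.

*The term $\zeta$.* Define $\zeta_X$ and $\zeta_B$ by replacing $T$ with $X$ and with $B$. Hölder's inequality for Schatten norms gives
$$\zeta_B\le\|w\|\,\|B\|^2\|G^2\|_F^2\lesssim n^{-3/2}\Gamma.$$
With $Q=GwG$, an accepted column has
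$$\zeta_X=z^{-2}\sum_{a\ne a'\in N}\ \sum_{e\ne e'\in N}Q_{ae}\,(G^2)_{a'e'}.$$
The terms with $a=e$ and $a'=e'$ are nonnegative. Using $\operatorname{tr}Q\le y$ and $(Pg)_a\le\kappa z^2y$, their total conditional expectation is at most
$$z^{-2}\sum_aQ_{aa}(P_tg)_a\le\kappa y^2/m+\tilde O(n^{-1.4}).$$

Every other term contains an off-diagonal entry of $Q$ or of $G^2$. On an accepted column, the entries of $Q$ are $\tilde O(L/n)$ and those of $G^2$ are at most $L$ in absolute value. Also $\|Q\|_F\lesssim\|G^2\|_F/n$. By (7) and Cauchy–Schwarz, these terms contribute at most
$$\tilde O\big(L\|G^2\|_F/n^2\big)=\tilde O\big(n^{-6/5}(1+\Gamma)\big).$$
Now $\zeta\le(1+n^{-1/4})\zeta_X+(1+n^{1/4})\zeta_B$, so
$$\mathbf E_t\zeta\le\kappa y^2/m+\tilde O\big(n^{-6/5}(1+\Gamma)\big).$$
Pointwise, $\zeta\le2\zeta_X+2\zeta_B\lesssim L^2/n$.

Thus $Z=\xi+\zeta$ satisfies $\gamma|Z|\le1$ and
$$\mathbf E_tZ+\gamma\mathbf E_tZ^2-b\le(\kappa y^2+n^{-0.1})/m.$$
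This implies (9) with $f=y$. A union bound over $i$ completes the proof. □

**Lemma 7.** *The expected number of columns rejected in step 2 is $\tilde O(n^{0.975})$.*

*Proof.* For each row $a$,
$$(G_t)_{aa}=1+M_a(t)-\frac\eta m\sum_{s<t}(G_s^2)_{aa},$$
where $M_a$ is a martingale. By (7), its increments have conditional variance $\tilde O(g_a^2/n^2)$.

Stop $M_a$ when $|M_a|$ first exceeds $\delta/4$. Until then $G_{aa}\le2$, so $g_a\le\|G\|G_{aa}\lesssim\sqrt n$. By (8), the variances of all the stopped martingales sum to $\tilde O(\sqrt n)$. The expected number that are ever stopped is therefore $\tilde O(\sqrt n/\delta^2)$.

By (8) again, the subtracted drift exceeds $\delta/4$ for only $\tilde O(\eta n/\delta)$ rows. At any step, only $\tilde O(n/L)$ rows have $g_a>L$. So at each step the expected number of rows with $|G_{aa}-1|>\delta/2$ or $g_a>L$ is $\tilde O(n^{0.975})$. Each such row lies in $N$ with conditional probability at most $K/n$.

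A column avoiding these rows is rejected only if $\sum_{a\ne b\in N}G_{ab}^2>\delta^2/4$. By (7) and (8), this has probability $\tilde O(1/(n\delta^2))$. Summing over the steps proves the lemma. □

*Proof of Lemma 4(a).* Assume that the process does not halt early and that the degree bound holds. Write $F(T)=(I+TG)^{-1}T$, so that $G_t^{-1}=G^{-1}-F(T)$.

For an accepted column, Fact 8 in the appendix shows that $F(X)$ is supported on $N\times N$ and equals $(zI+W_jG_N)^{-1}W_j$ there. Since $\|(zI+W_j)^{-1}\|\le1/\varepsilon$, we get $\|F(X)-V_j\|\lesssim\delta$. For a rejected column, $F(X)=0$.

Put $R=(I+XG)^{-1}=I-F(X)G$. The acceptance rule gives $\|R^Tv-v\|\lesssim\sqrt L\,\|v_N\|$, where $v_N$ is the restriction of $v$ to $N$. Direct multiplication gives
$$F(T)-F(X)=-(I+TG)^{-1}BR^T=-(I-RBG)^{-1}RBR^T.$$
By (8), $\|RBG\|\lesssim\sqrt{L/n}$. Hence every unit $v$ satisfies
$$\big|v^T\big(F(T)-F(X)+B\big)v\big|\lesssim(L/n)^{3/2}+(L/n)\|v_N\|.$$

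We sum over the steps, using $\sum_j\|v_{N_j}\|^2\le\max_iD_i\lesssim1$ and hence $\sum_j\|v_{N_j}\|\lesssim\sqrt n$. For the final matrix $G$, the error in (a) is
$$\tilde O\big(\eta+\delta+L^{3/2}n^{-1/2}\big)\le n^{-0.02}.\qquad\square$$

*Proof of Lemma 4(b).* The matrix $E=\sum_tP_t-\hat P$ is symmetric and entrywise nonnegative. By Lemma 7, the expected sum of its entries is $\tilde O(n^{0.975})$.

Let $S_0$ contain the members of all rejected or unprocessed columns, together with the rows of $E$ whose sum exceeds $n^{-0.01}$. By Lemmas 6 and 7, $\mathbf E|S_0|=\tilde O(n^{0.985})$. Markov's inequality gives $|S_0|\le n^{0.99}$ except with probability $n^{-0.004}$.

If $v$ vanishes on $S_0$, then $v^TV_jv=0$ for $j\notin\mathcal A$, and $|v^TEv|\le n^{-0.01}\|v\|^2$. The halting rule gives $\|\sum_tP_t-P\|\lesssim n^{-0.1}$. Together with (a), this proves (b). □

*Proof of Lemma 4(c).* We add two rules. Acceptance now also requires $|(G\varphi)_a|\le n^{-0.4}$ for all $a\in N$ and $\varphi\in\Phi$. We also halt once some $\|G_t\varphi\|^2$ exceeds $f(t/m)$, where $f(x)=2e^{C_1x}$ and $C_1$ is chosen below. Put $C_0=f(1)$. Before halting, only $O(n^{0.8})$ rows violate the new acceptance rule, so the preceding proofs are unaffected.

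Write $u=G\varphi$. The increment of $\|u\|^2$ is $\xi+\zeta-b$, where now
$$\xi=2(Gu)^T(X-\mathbf E_tX)u,\qquad\zeta=\|GTu\|^2,\qquad b=\frac{2\eta}m\,u^TGu.$$
Acceptance, (7) and (8) give
$$|\xi|\lesssim\sqrt L\,n^{-0.4},\qquad\zeta\lesssim Ln^{-0.8},\qquad\mathbf E_t\xi^2\lesssim n^{-3/2}\,u^TGu.$$
Furthermore,
$$\mathbf E_t\zeta\le2d^2\,\mathbf E_t\sum_{a\ne a'\in N}g_au_{a'}^2+2\|G\|^2\|B\|^2\|u\|^2\le C_1\|u\|^2/m,$$
for a constant $C_1=C_1(K,\varepsilon)$. Thus (9) holds, and with high probability $\|G_t\varphi\|^2\le f(t/m)$ throughout.

Finally, $\varphi^TG_t\varphi-1$ is the sum of a drift of size $O(\eta)$ and, by (7), a martingale of variance $O(1/n)$. It is therefore $o(1)$ with high probability. □

## 6 Conclusion

For sparse independent columns, pair probabilities suffice for Ramanujan expansion and for spectral clustering at the Kesten–Stigum threshold.

We have not determined the largest degree for which Corollary 2 holds. It holds for $d=n^{o(1)}$ and fails at $d=\sqrt n$. Three identical columns can first appear near $d=n^{1/4}$, which suggests that exponent, but we do not prove it. Theorem 3 treats only positive eigenvalues of $P$, so disassortative structure is also left open.

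## Appendix

Cycles, forests and components of a family of columns refer to its bipartite incidence graph. The length of a cycle is its number of columns.

### Linear Algebra Facts

**Fact 8.** *Let $G\succ0$, $N=N_j$, $X=W_j/z$ and $\|G_N\|<z$. Then $G+GXG\succ0$, and its inverse is $G^{-1}-(I+XG)^{-1}X$. The subtracted matrix is supported on $N\times N$, where it equals $(zI+W_jG_N)^{-1}W_j$.*

*Proof.* Positivity follows from $W_j\succeq-\operatorname{diag}(A_j)$. The inverse is $(I+XG)^{-1}G^{-1}$, which has the stated form. If $\iota:\mathbb R^N\to\mathbb R^n$ is the inclusion, the last claim follows from $(I+XG)\iota=\iota(I+X_NG_N)$. □

The forest case of the next fact belongs to the Ihara–Bass theory [2].

**Fact 9.** *Suppose each component of $\mathcal F$ becomes a forest after deleting at most one column. Then $\sum_{j\in\mathcal F}q_j(v)\le v^T\Delta v$.*

*Proof.* By (1) applied to $\mathcal F$, it suffices to prove $\sum_{j\in\mathcal F}V_j\preceq I$. We may assume that $\mathcal F$ is connected.

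Start from $G=I$ and add the columns of the forest using Fact 8. The members of each new column lie in different current components, so $G_N=I$. Inductively,
$$G\succ0,\qquad G^{-1}=I-\sum V_j,\qquad G_{ab}=z^{-\operatorname{dist}(a,b)}.$$
For the remaining column $j$, if there is one, put $x=A_j/\sqrt{d_j}$. Then $x^TGx\le1+(d_j-1)/z$. Since $z\ge d_j-1$,
$$G^{-1}\succeq\frac{xx^T}{x^TGx}\succeq\frac{d_j-1}{z+d_j-1}\,xx^T\succeq V_j.\qquad\square$$

### Proof of Lemma 5

An *exploration* is a sequence of distinct columns in which each column after the first meets the union of its predecessors. A column is *closing* if it meets that union in at least two rows. The last column of any cycle to be explored is closing.

**Step 1: closing columns are rare.** We claim that, with probability at least $1-n^{-1/2}$:

> $(*)$ Every exploration with $s\le n^{0.995}$ columns, of which $b\ge2$ are closing, has $s\ge6hb$.

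Number the elements of each column in increasing order, and call these positions *slots*. Each column after the first points to a slot of an earlier column whose row it contains. Each closing column also points to a second earlier slot, holding a different row that it contains.

The first pointers form a rooted tree. There are at most $4^s$ plane trees, $d^s$ choices of their slots, $2^s$ choices of closing nodes, and $(sd)^b$ choices of second pointers. We need only consider patterns whose pointers are acyclic.

Assign distinct column indices to the nodes, in at most $m^s$ ways. Reveal the columns in an order compatible with the pointers. By independence, the pattern occurs with probability at most $(K/n)^{s-1}n^{-b}$. The total probability for given $s<6hb$ is thus at most
$$n\,(8K^3)^s(sK/n)^b\le n\,(s\,n^{-0.999})^b,$$
by the choice of $h$. For $2\le b\le1000$ we have $s=O(\log n)$, and these terms sum to at most $n^{-0.9}$. Each term with $b>1000$ is at most $n^{-3}$. This proves $(*)$.

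Now fix $\mathcal F$ and $v$, and give column $j$ the weight $q_j(v)$. We will delete at most a fraction $3/h$ of the total weight so that Fact 9 applies. Distances below are measured within $\mathcal F$.

**Step 2: isolating short cycles.** Call a cycle *short* if its length is at most $h$. Let $R_t$ be the set of rows within distance $t$ of a member of a column on a short cycle. For $t=0,\dots,h-1$, the families of columns that meet both $R_t$ and its complement are disjoint. As in Baker's layering method [1], we delete the lightest of these families, losing at most a fraction $1/h$ of the weight. The remaining columns are *inner* (contained in $R_t$) or *outer* (disjoint from $R_t$).

Each inner component contains a short cycle $\mathcal C$. Explore $\mathcal C$ in cyclic order. By $(*)$, its last column $j_*$ is its only closing column. Continue, in order of distance, through all columns of $\mathcal F$ that contain a row at distance less than $4h$ from the members of the columns of $\mathcal C$.

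None of these further columns is closing. Otherwise that column, two chains back to $\mathcal C$, and $\mathcal C$ itself would form an exploration with at least two closing columns and at most $9h+1<12h$ columns. Hence every cycle in the explored region contains $j_*$.

Suppose a row of the inner component were at distance exactly $2h$ from $\mathcal C$. It lies within distance $h-1$ of some short cycle. That cycle is in the explored region, so it contains $j_*$. The row is then within distance $2h-1$ of $\mathcal C$, a contradiction. The whole component therefore lies in the explored region, and deleting $j_*$ would leave a forest.

**Step 3: the outer columns.** These contain no short cycle. Together with $(*)$, this shows that an exploration of outer columns with $b$ closing columns has length at least $hb$.

Explore each outer component greedily, always adding the heaviest unused column that meets the current union. Fix $x\ge0$, and call a column *heavy* if its weight exceeds $x$. Consider a maximal run of $\ell$ consecutive heavy columns.

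If the run begins the exploration, it is itself an exploration. Otherwise let $p$ be the light column just before it. By the greedy rule, no column of the run meets a column explored before $p$. So $p$ followed by the run is an exploration, and the same columns of the run are closing in it. In either case the run contains at most $(\ell+1)/h\le2\ell/h$ closing columns.

Summing over runs and integrating over $x$ shows that the closing columns carry at most a fraction $2/h$ of the outer weight. Deleting them leaves a forest.

Fact 9 now applies to all the remaining columns, inner and outer, and gives
$$(1-3/h)\sum_{j\in\mathcal F}q_j(v)\le v^T\Delta v.$$
Since $h\ge10$, the lemma follows. □
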